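# Monochromatic Bi-Clustering with Few Outliers: A Fixed-Parameter 2-Approximation That Is Optimal under PIH

Claude

*Autonomous unpublished manuscript*

## Abstract

The monochromatic cost of Wulff, Urner and Ben-David counts the outliers of a bi-clustering, the entries that differ from the majority value of their block. We study this cost for matrices over a fixed finite domain with no missing entries, when the numbers of row and column groups are part of the input and the only parameter is the number of outliers. For binary matrices, grouping the rows alone is known to be fixed-parameter tractable. We show that grouping both rows and columns is W[1]-hard. We then give a fixed-parameter 2-approximation algorithm, improving on the ratio $1+\sqrt2$ that earlier work yields for binary matrices. Assuming the Parameterized Inapproximability Hypothesis (PIH), no fixed-parameter algorithm achieves a constant ratio below 2. This assumption is also necessary: for every $1<\rho<2$, the factor-$\rho$ gap problem is fixed-parameter tractable if and only if PIH is false.

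## 1. Introduction

A bi-clustering of a matrix divides its rows into $K$ groups and its columns into $L$ groups, aiming for blocks that are nearly constant. Wulff et al. (2013) measure its quality by the fraction of entries that disagree with the majority of their block. They prove that the resulting problem is NP-hard when missing entries are allowed. For fixed $K$ and $L$, they approximate this fraction to within any additive constant.

It is natural to ask how far such a guarantee can be strengthened. An additive error says little about data with very few outliers, and the running time of their scheme is exponential in the numbers of groups. One would like a multiplicative guarantee for arbitrary $K$ and $L$, with the exponential part of the running time depending only on the number of outliers. For ordinary clustering of binary vectors, even the exact optimum can be found in this way (Fomin et al., 2018a).

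This paper answers the question for bi-clustering of complete matrices over a fixed finite domain. We first show that the exact problem is W[1]-hard and that, under PIH, so little as a ratio of $2-\epsilon$ is out of reach in fixed-parameter time. The difficulty is specific to two-sided grouping. Correcting one entry can help to merge two rows and, at the same time, two columns. It is hard to tell whether all corrections can serve both purposes or almost none can.

Next, we give a deterministic fixed-parameter algorithm with ratio 2.

Finally, we show that if PIH is false, then the gap problem is fixed-parameter tractable for every ratio above 1. Its hardness for ratios between 1 and 2 therefore cannot rest on any weaker assumption.

The main text derives the first two results from a few lemmas and outlines the third. The remaining proofs are in the appendix.

## 2. Related Work

Feige (2014) proved that splitting the rows of a complete binary matrix optimally into two groups is NP-hard. Fomin et al. (2018b) and Ban et al. (2019) gave multiplicative approximation schemes for binary clustering and low-rank approximation. These schemes need a bounded number of groups or a bounded rank.

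The closest work is that of Fomin et al. (2018a). They solve one-sided binary clustering with $d$ outliers and any number of groups in time $2^{O(d\log d)}(mn)^{O(1)}$, using a technique of Marx (2008). They also solve the problem of fitting a given block pattern, but there the dimensions of the pattern are additional parameters. Ganian et al. (2025) show that fairness constraints make the one-sided problem W[1]-hard.

Puolamäki et al. (2008) show that separately optimal row and column clusterings of a binary matrix form a $(1+\sqrt2)$-approximate bi-clustering. Anagnostopoulos et al. (2012) analyze the same strategy for other costs. Together with the algorithm of Fomin et al., this gives the ratio $1+\sqrt2$, which is the best previous bound we know in our setting. We know of no earlier lower bound for this parameter on complete matrices.

PIH is due to Lokshtanov et al. (2020). Guruswami et al. (2024) derived it from the Exponential Time Hypothesis, which has since been refuted (see MIT Hardness Group, 2026). To our knowledge, it is open whether PIH follows from FPT $\ne$ W[1]. A known obstacle in applying PIH is that it concerns solutions with one value per variable, a restriction that problems such as Densest $k$-Subgraph do not impose (Feldmann et al., 2020). Bi-clustering does not impose it either, and removing it is the main step of our reduction.

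## 3. The Monochromatic Cost with Few Outliers

### 3.1. Motivation

Consider a table whose rows and columns come in many types, with a few corrupted entries. Fewer than a constant fraction of the entries are wrong, so an additive approximation need not locate any of them. The number of corruptions is the natural parameter. It is also the number of exceptions stored by the compression scheme of Wulff et al.

Missing entries have to be excluded here, since they make it NP-hard even to decide whether the optimal cost is zero (Eiben et al., 2019).

### 3.2. Formal Definition

Fix a finite domain $D$ with $|D|\ge2$, and let $M\in D^{m\times n}$. For a matrix $B$, let $\phi(B)$ be the number of entries that differ from its majority (that is, most frequent) value. For partitions $P$ of the rows and $Q$ of the columns, let
$$\mathrm{err}(P,Q)=\sum_{R\in P,\,C\in Q}\phi(M[R,C]).$$
This is $mn$ times the monochromatic cost. Let $OPT$ be its minimum subject to $|P|\le K$ and $|Q|\le L$. Equivalently, $OPT$ is the least number of entries to change so that at most $K$ distinct rows and at most $L$ distinct columns remain.

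**Definition 3.1.** *For $\rho\ge1$, the problem $\rho$-MCBC has input $M,K,L,d$ and parameter $d$. The task is to distinguish $OPT\le d$ from $OPT>\rho d$.*

A problem is fixed-parameter tractable (FPT) if it can be solved in time $f(\text{parameter})\cdot(\text{input size})^{O(1)}$ for a computable $f$. A $\rho$-approximation algorithm with running time $f(OPT)(mn)^{O(1)}$ would make $\rho$-MCBC FPT.

**Definition 3.2.** *An instance of Gap-CSP$_\delta$ is a list of $k$ constraints, each on two distinct variables with explicitly given domains. The parameter is $k$. The task is to distinguish satisfiable instances from those in which every assignment violates at least $\delta k$ constraints. PIH states that Gap-CSP$_\delta$ is not FPT for some $\delta>0$.*

The more common formulation counts variables and allows one constraint per pair. It is equivalent to ours: replacing each constraint by a new variable, tied to its two old ones, at most halves $\delta$.

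### 3.3. One-Sided Costs

The costs of grouping only the rows, or only the columns, of a block $B$ are
$$\mathrm{row}(B)=\sum_j\phi(B[\cdot,j]),\qquad \mathrm{col}(B)=\sum_i\phi(B[i,\cdot]).$$
They satisfy
$$\max\{\mathrm{row}(B),\mathrm{col}(B)\}\le\phi(B)\le 2\,\mathrm{row}(B)+\mathrm{col}(B).\tag{1}$$
The first inequality is immediate. For the second, replace each column of $B$ by its majority value. This changes $\mathrm{row}(B)$ entries and gives a matrix $Z$ with equal rows, so $\phi(Z)=\mathrm{col}(Z)\le\mathrm{col}(B)+\mathrm{row}(B)$.

Define the *excess* of a block by $\mathrm{ex}(B)=\phi(B)-\mathrm{row}(B)-\mathrm{col}(B)$. It can have either sign, and it vanishes if $B$ has one row or one column. With $\mathrm{row}(P)=\sum_{R\in P}\mathrm{row}(M[R,\cdot])$ and $\mathrm{col}(Q)=\sum_{C\in Q}\mathrm{col}(M[\cdot,C])$, we have
$$\mathrm{err}(P,Q)=\mathrm{row}(P)+\mathrm{col}(Q)+\sum_{|R|,|C|\ge2}\mathrm{ex}(M[R,C]).\tag{2}$$

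## 4. Hardness

**Theorem 4.1.** *The following hold already for binary matrices.*

*(a) 1-MCBC is W[1]-hard.*

*(b) Assuming PIH, $\rho$-MCBC is not FPT for any $\rho<2$.*

Both parts use one construction. Let $X$ and $Y$ be finite sets with $|Y|\ge3$. Let $\Gamma_1,\Gamma_2:X\times[\tau]\to Y$ be maps such that every $\Gamma_b(x,\cdot)$ is injective, and write $\Gamma_b(F)=\Gamma_b(F\times[\tau])$.

Given integers $d$ and $a$, index both the rows and the columns by the *main* indices $X\times[\tau]$ and the *anchor* indices $Y\times[2d+1]$. Define
$$\begin{aligned}
M[(x,i),(x',j)]&=\mathbf 1[x=x'], & M[(x,i),(y,h)]&=\mathbf 1[\Gamma_1(x,i)=y],\\
M[(y,h),(x,j)]&=\mathbf 1[\Gamma_2(x,j)=y], & M[(y,h),(y',h')]&=\mathbf 1[y\ne y'],
\end{aligned}$$
and set $K=L=\tau|X|+|Y|-a$.

Thus each $x$ owns a $\tau\times\tau$ square of ones. Erasing this square frees its rows and its columns, simultaneously, to merge with other freed rows and columns that have the same image in $Y$.

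**Lemma 4.2.** *(i) If $F\subseteq X$ has $|\Gamma_b(F)|\le\tau|F|-a$ for $b=1,2$, then $OPT\le\tau^2|F|$.*

*(ii) Let $(P,Q)$ be feasible with $\mathrm{err}(P,Q)\le2d$. Let $p_x$ and $q_x$ count the rows and the columns of $x$ that lie in groups of size at least two. Then*
$$\mathrm{err}(P,Q)\ge\sum_x\big(\tau^2-(\tau-p_x)(\tau-q_x)\big),\tag{3}$$
*and every $F\subseteq X$ satisfies*
$$a\le\tau|F|-|\Gamma_1(F)|+\sum_{x\notin F}p_x.\tag{4}$$
*Inequality (4) also holds with $\Gamma_2$ and $q_x$.*

For part (b) we need instances in which either some set shrinks drastically or all small sets expand almost perfectly. Below, $\Gamma(F)$ denotes the neighborhood of $F$.

**Lemma 4.3.** *For all $\delta,\eta\in(0,1)$ there is an FPT algorithm that maps an instance of Gap-CSP$_\delta$ to an integer $\kappa$ and a simple bipartite graph on $X\cup Y$, in which every vertex of $X$ has the same degree $\tau$. Both $\kappa$ and $\tau$ are bounded by a computable function of $k$, and:*

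- *for a yes-instance, some $F\subseteq X$ of size $\kappa$ has $|\Gamma(F)|\le\eta\tau\kappa$;*
- *for a no-instance, every $F\subseteq X$ of size at most $2\kappa\tau$ has $|\Gamma(F)|\ge(1-\eta)\tau|F|$.*

**Proof sketch.** Parallel repetition gives the expansion for sets that choose at most one label per constraint. To handle arbitrary sets, we make many copies of the graph and attach each left vertex to $t$ of them. The choice of copies depends arithmetically on the label. The labels of a satisfying assignment then meet in the same copies, while in any small set, competing labels rarely meet. The latter property comes from the next lemma, whose bound does not depend on $t$. All logarithms are to base 2.

**Lemma 4.4.** *Let $\lambda_j=2^{2^j}$. For every set $F\subset\mathbb Z^2$ of $N\ge1$ points and every $t$,*
$$\sum_{j=1}^t\Big(N-\big|\{c+\lambda_j\alpha:(\alpha,c)\in F\}\big|\Big)\le12N\log^2N.$$

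**Proof of Theorem 4.1.** (a) Deciding whether a bipartite graph contains $K_{k,k}$ is W[1]-hard with parameter $k$ (Lin, 2018). We may assume that $k\ge2$ and that there are at least $k^2$ edges. Let $X$ be the edge set, $Y$ the vertex set and $\tau=1$. Let $\Gamma_1$ and $\Gamma_2$ give the left and right endpoints. Put $d=k^2$ and $a=k^2-k$.

A biclique gives $OPT\le d$ by Lemma 4.2(i). Conversely, take a solution with at most $d$ outliers and let $F=\{x:p_x+q_x>0\}$. By (3), $|F|=k^2-e$ for some $e\ge0$. By (4), $F$ touches at most $k-e$ vertices on each side. Hence $k^2-e\le(k-e)^2\le k^2-ke$. This forces $e=0$, so $F$ is a biclique.

(b) Take $\delta$ from PIH and $\eta$ with $2-3\eta>\rho$, and apply Lemma 4.3. Let $\Gamma_1=\Gamma_2$ list the neighbors of each $x$, padding $Y$ with isolated vertices if needed. Put $d=\kappa\tau^2$ and $a=\lceil(1-\eta)\kappa\tau\rceil$. For a yes-instance, Lemma 4.2(i) gives $OPT\le d$.

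For a no-instance, consider any solution with at most $2d$ outliers, and let $F=\{x:p_x>\eta\tau\}$. Each member of $F$ contributes at least $\tau$ to (3), so $|F|\le2\kappa\tau$ and $F$ expands. By (4),
$$a\le\eta\tau|F|+\sum_{x\notin F}p_x=\sum_xp'_x,\qquad\text{where } p'_x=\min\{p_x,\eta\tau\}.$$
Likewise $a\le\sum_xq'_x$ for $q'_x=\min\{q_x,\eta\tau\}$. The summands of (3) are nondecreasing in $p_x$ and $q_x$, and $p'_xq'_x\le\eta\tau(p'_x+q'_x)/2$. Therefore
$$\mathrm{err}(P,Q)\ge\sum_x\big(\tau p'_x+\tau q'_x-p'_xq'_x\big)\ge(2-\eta)\tau a\ge(2-3\eta)d.$$
Thus $OPT>\rho d$. ∎

**Discussion.** In part (b) the matrix is symmetric, and the solution for a yes-instance has $P=Q$. Part (b) therefore also holds for the symmetric version of Wulff et al., in which the two partitions must coincide.

## 5. Approximation Algorithm with Ratio 2

### 5.1. Algorithm Overview

The first two terms of (2) can each be made at most $OPT$ by one-sided clustering. The obstacle is the excess. Our algorithm computes a row partition, branches on the places where it might interfere with the unknown optimal column partition, and recomputes it.

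**Preprocessing.** Some optimal solution keeps equal rows together and equal columns together. To see this, fix the block values and move every row to its best group, breaking ties consistently, and then do the same for the columns.

We therefore merge equal rows, and equal columns, into single ones weighted by their multiplicity. The weight of an entry is the product of its row and column weights. All counts become weighted, and (1) and (2) remain valid.

Given $d$, we cap the row and column weights at $2d+1$. This increases no cost. A solution of capped cost at most $2d$ has no outlier in a capped row or column, so its true cost is the same.

**Shapes.** Call a row *active* in $P$ if its group has size at least two. Call a column *split* by $P$ if it is not constant on some group. We use the same terms for column partitions. As the rows are now distinct, a group $R$ costs at least $|R|-1$. Hence $\mathrm{row}(P)\le d$ implies at most $2d$ active rows and at most $d$ split columns.

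A *shape* is a partition $\Pi$ of a set $[p]$ of *slots*, $0\le p\le2d$, into parts of size at least two. An injection $\pi$ from slots to rows defines a partition $P_\pi$. Its groups are the sets $\pi(I)$ for $I\in\Pi$, together with singletons.

The first ingredient is a version of the algorithm of Fomin et al. (2018a) with lists.

**Claim 5.1.** *Given a shape and a list of allowed rows for each slot, one can find in time $|D|^{O(d^2)}(mn)^{O(1)}$ an injection $\pi$ that respects the lists and minimizes $\mathrm{row}(P_\pi)$, provided that the minimum is at most $d$.*

The second ingredient bounds the excess once all interference has been identified.

**Claim 5.2.** *Let $B$ and $B^*$ be matrices on the same weighted index sets that agree outside $I_1\times J_1$. Suppose that in $B$, every row of $I_1$ and every column of $J_1$ is constant. Then $\mathrm{ex}(B)\le\mathrm{ex}(B^*)+\phi(B^*)$.*

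Algorithm 1 combines them by branching in the style of Monien (1985).

**Algorithm 1** Bi-clustering with few outliers

```
Input: M, K, L, d.
1:  Merge equal rows and equal columns, and cap the weights.
2:  for each row shape and each choice of slot weights do
3:      Search(lists of the rows with these weights, 0)
4:  Return the best recorded solution with at most K and L groups.

Search(lists, depth):
5:  Compute π by Claim 5.1. Stop if none has row(P_π) ≤ d.
6:  for each column shape, choice of its slot weights, and choice
        of the entries of its slots in the rows used by π do
7:      Apply Claim 5.1 to the columns to get Q. Record (P_π, Q).
8:  Stop if depth = 3d.
9:  for each row i used by π and each s in {0,...,p} do
10:     Search(lists + "i fills slot s (no slot if s = 0)", depth+1)
11: for each column j split by P_π and each vector v in D^p do
12:     Search(lists + "each slot s has v_s in column j", depth+1)
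```

### 5.2. Algorithm Analysis

**Theorem 5.3.** *There is a deterministic algorithm that, given $M\in D^{m\times n}$, $K$ and $L$, finds a bi-clustering with at most $2\cdot OPT$ outliers in time $|D|^{O(OPT^2)}(mn)^{O(1)}$.*

**Proof.** Each search tree has depth at most $3d$ and branching $|D|^{O(d)}$. The loops in lines 2 and 6 have $|D|^{O(d^2)}$ iterations. We show that Algorithm 1 finds cost at most $2d$ whenever $OPT\le d$. The theorem then follows by trying $d=0,1,2,\dots$ until this happens.

Let $(P^*,Q^*)$ be optimal after preprocessing, with $P^*=P_{\pi^*}$. Consider the iteration of line 2 with the shape $\Pi$ and the weights of $\pi^*$. Let $T$ be the set of rows split by $Q^*$, and $S$ the set of columns active in $Q^*$. Then $|T|+|S|\le3d$.

We follow a branch on which $\pi^*$ satisfies every added condition. Let $T_0\subseteq T$ and $S_0\subseteq S$ be the rows and columns branched on so far. If the current $\pi$ uses a row of $T\setminus T_0$, or $P_\pi$ splits a column of $S\setminus S_0$, we branch on that row or column. After at most $3d$ steps neither happens. Since $\pi^*$ respects the lists, we have $\mathrm{row}(P_\pi)\le\mathrm{row}(P^*)$ at this point.

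Fix $I\in\Pi$ and a group $C\in Q^*$ with $|C|\ge2$. Compare $B=M[\pi(I),C]$ with $B^*=M[\pi^*(I),C]$, indexing the rows of both by slots. Put $I_1=\{s\in I:\pi(s)\notin T_0\}$ and $J_1=C\setminus S_0$.

- By the added conditions, $B$ and $B^*$ agree outside $I_1\times J_1$.
- For $s\in I_1$, the row $\pi(s)$ is not in $T$, so it is constant on $C$.
- A column of $J_1$ is not split by $P_\pi$, so it is constant on $\pi(I)$.

Claim 5.2 and (2) now give
$$\mathrm{err}(P_\pi,Q^*)\le\mathrm{row}(P^*)+\mathrm{col}(Q^*)+\sum_{B^*}\big(\mathrm{ex}(B^*)+\phi(B^*)\big)\le2\,\mathrm{err}(P^*,Q^*).$$

One iteration of line 6 uses the shape, weights and entries of $Q^*$. It returns $Q$ with $|Q|=|Q^*|$ and $\mathrm{col}(Q)\le\mathrm{col}(Q^*)$. The excess terms of $(P_\pi,Q)$ and $(P_\pi,Q^*)$ are identical, so $\mathrm{err}(P_\pi,Q)\le\mathrm{err}(P_\pi,Q^*)\le2d$. ∎

## 6. Necessity of the Hypothesis

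**Theorem 6.1.** *If PIH is false, then $\rho$-MCBC is FPT for every $\rho>1$.*

**Proof sketch.** We guess the submatrix on the active rows and columns of an optimal solution, and describe its occurrences in $M$ by binary constraints. Violating a few constraints must not increase the number of groups, so the requirements of one-sided clustering are built into the domains. The constraints only test whether the row corrections and the column corrections overlap as guessed. With suitable weights, violating a small fraction of them raises the cost by a small fraction. Appendix C gives the full proof.

Together with Theorems 4.1 and 5.3, this classifies all ratios.

**Corollary 6.2.** *For complete matrices over any fixed finite domain of size at least two, $\rho$-MCBC is W[1]-hard for $\rho=1$ and FPT for $\rho\ge2$. For each $1<\rho<2$, it is FPT if and only if PIH is false.*

## 7. Conclusions

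When the number of outliers is the only parameter, one side of a complete matrix can be clustered optimally. Under PIH, clustering both sides loses a factor of exactly 2. Two questions remain. Our lower bound covers the symmetric version but our algorithm does not, so the right ratio there is open. It would also be useful to reduce the exponent $O(d^2)$ to the $O(d\log d)$ known for one-sided clustering.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 4.2

(i) Erase the squares owned by $F$. The rows of $F$ with the same image under $\Gamma_1$ become equal. At most $\tau(|X|-|F|)+|\Gamma_1(F)|+|Y|\le K$ distinct rows remain. The same argument applies to the columns.

(ii) For each $y$, one of the $2d+1$ identical columns $(y,h)$ has no outlier. So rows in the same group agree on all anchor columns. As a function of $y$, a main row is a unit vector there, and an anchor row is the complement of a unit vector. Since $|Y|\ge3$, each group consists either of anchor rows with a common $y$, or of main rows with a common image under $\Gamma_1$.

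The main rows thus occupy at most $\tau|X|-a$ groups. Each such group has at most one row of any $x$, because $\Gamma_1(x,\cdot)$ is injective. The same holds for the columns.

A block of main rows $R$ and main columns $C$ therefore contains at most $\min\{|R|,|C|\}$ ones. Unless $|R|=|C|=1$, this is at most half of the block, so $\phi$ equals the number of ones. Summing over these blocks gives (3).

At least $|\Gamma_1(F)|$ groups contain rows of $F$. A further $\sum_{x\notin F}(\tau-p_x)$ groups are single main rows. The total is at most $\tau|X|-a$, which is (4). ∎

### A.2. Proof of Lemma 4.4

We first show that a finite set $S$ of nonnegative integers contains at most $|S|\log|S|$ unordered pairs that differ by a power of two. Split $S$ by the lowest bit $i$ on which its elements are not all equal, into parts of sizes $a\le b$. A crossing pair that differs by a power of two differs by exactly $2^i$, so there are at most $2a$ such pairs. Induction finishes the argument, because
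$$a\log a+b\log b+2a\le(a+b)\log(a+b).$$
This is the bound $H(x)\ge2x$ for the binary entropy on $[0,1/2]$.

Now assume $N\ge2$. For each $j$, pair up as many points as possible within each fiber of $c+\lambda_j\alpha$. This gives a matching $G_j$, and the $j$-th summand of the lemma is at most $2|G_j|$.

An edge of $G_j$ joining $(\alpha,c)$ and $(\alpha',c')$ has $c-c'=-\lambda_j(\alpha-\alpha')\ne0$. Its *type* is the pair $(r,r')$ of 2-adic valuations of $\alpha-\alpha'$ and $c-c'$. As $r'-r=2^j$, the type determines $j$.

Call $r\ge0$ *light* for a point $x\in F$ if the following holds in at least one of the two coordinates: among the points of $F$ congruent to $x$ modulo $2^r$ in that coordinate, at most half are congruent to it modulo $2^{r+1}$. A count can be halved at most $\log N$ times, so each point has at most $2\log N$ light values. Let $n_r$ be the number of points for which $r$ is light. Then $W=\sum_rn_r\le2N\log N$.

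The endpoints of an edge of type $(r,r')$ have first coordinates that agree modulo $2^r$ but not modulo $2^{r+1}$. Hence $r$ is light for one of them. Likewise $r'$ is light for one of them. Edges of one type form a matching, so there are at most $\min\{n_r,n_{r'}\}$ of them.

With $S_h=\{r:n_r\ge h\}$, the first paragraph gives
$$\sum_j|G_j|\le\sum_{r'-r\text{ a power of }2}\min\{n_r,n_{r'}\}\le\sum_{h\ge1}|S_h|\log|S_h|\le W\log W.$$
Since $W\le N^3$, this is at most $6N\log^2N$. ∎

### A.3. Proof of Lemma 4.3

Put $\xi=\eta/3$, and let $n$ bound the domain sizes. A *label* of a constraint is a pair of values that satisfies it. If some constraint has no label, we output a fixed no-instance, such as a perfect matching with $\kappa=1$.

**Step 1: repetition.** This step follows the method of Dinur and Steurer (2014).

Choose a constraint $u$ uniformly. With probability $1/2$ let $v=\bot$, and otherwise let $v$ be a random one of the two variables of $u$. For a label $\alpha$ of $u$, let $\alpha|_v$ be the value that it gives to $v$, with $\alpha|_\bot=\bot$. For a function $f(u,\alpha)\ge0$, define
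$$(\mathsf Gf)(v,\beta)=\mathbb E\Big[\sum_{\alpha:\,\alpha|_v=\beta}f(u,\alpha)\,\Big|\,v\Big],\qquad(\mathsf Tf)(u)=\sum_\alpha f(u,\alpha).$$
The norms are $\|\mathsf Gf\|^2=\mathbb E_v\sum_\beta(\mathsf Gf)(v,\beta)^2$ and $\|\mathsf Tf\|^2=\mathbb E_u(\mathsf Tf)(u)^2$. We claim that for a no-instance,
$$\|\mathsf Gf\|^2\le\theta\|\mathsf Tf\|^2,\qquad\theta=1-\delta/16.\tag{5}$$

Fix $g=\mathsf Tf$ with $\mathbb Eg^2=1$. By convexity we may assume that $f(u,\cdot)$ is supported on a single label $\alpha_u$. The case $v=\bot$ contributes $(1-A)/2$ to $\|\mathsf Gf\|^2$, where $A=1-(\mathbb Eg)^2$.

Now condition on $v\ne\bot$, which leaves $u$ uniform. Let $\varphi$ be the vector with value $g(u)$ in coordinate $\alpha_u|_v$ and zeros elsewhere, and let $\mu_v=\mathbb E[\varphi\mid v]$. This case contributes $(1-A')/2$, where $A'=\mathbb E\|\varphi-\mu_v\|^2$.

Assign to each variable $v$ a value $\beta_v$ that maximizes $\mu_v(\beta)$. This assignment violates at least $\delta k$ constraints, so the event $\mathcal E=\{\alpha_u|_v\ne\beta_v\}$ has probability at least $\delta/2$. On $\mathcal E$, writing $\beta=\alpha_u|_v$ and using $\mu_v(\beta_v)\ge\mu_v(\beta)\ge0$, we get
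$$\|\varphi-\mu_v\|^2\ge(g(u)-\mu_v(\beta))^2+\mu_v(\beta)^2\ge g(u)^2/2.$$
Also $1\le2g^2+2(1-g)^2$ and $\mathbb E(1-g)^2=2-2\mathbb Eg\le2A$. Hence $\delta/2\le\Pr[\mathcal E]\le4A'+4A$. Since $\|\mathsf Gf\|^2=1-(A+A')/2$, this proves (5).

Both operators have nonnegative entries, so in a tensor power we can apply (5) to one factor at a time. This gives
$$\|\mathsf G^{\otimes\ell}f\|^2\le\theta^\ell\|\mathsf T^{\otimes\ell}f\|^2\quad\text{for all }f\ge0.\tag{6}$$
Fix the constants $s=\lceil1/\xi\rceil$ and $\ell$ with $s\theta^\ell\le\xi$. From now on $u$, $v$ and $\alpha$ denote $\ell$-tuples, with the pairs $(u,v)$ sampled independently across coordinates. Let $U$ be the set of all tuples $u$, and let $q=|U|=k^\ell$.

**Step 2: one label per tuple.** In the spirit of the multi-prover system of Feige (1998), sample $v$ and then sample $u_1,\dots,u_s$ independently given $v$. Represent the distribution of $\omega=(v,u_1,\dots,u_s)$ as the uniform distribution on a multiset $\Omega$, whose size is bounded by a function of $k$. Copies in $\Omega$ are treated as distinct.

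A *port* of $u$ is a pair $(\omega,i)$ with $u_i=u$. Each $u_i$ is uniform, so every $u$ has $\tau_0=s|\Omega|/q$ ports. Define a bipartite multigraph $H$ with left vertices $(u,\alpha)$. For every port $(\omega,i)$ of $u$, join $(u,\alpha)$ to $(\omega,\alpha|_v)$, where $v$ is the first entry of $\omega$.

For a yes-instance, a satisfying assignment gives labels $\alpha_u$ such that the $q$ vertices $(u,\alpha_u)$ have $|\Omega|\le\xi\tau_0q$ neighbors in total.

For a no-instance, let $F_0$ be a set of left vertices with distinct $u$, and let $f$ be its indicator. Then $\|\mathsf T^{\otimes\ell}f\|^2=|F_0|/q$. By (6), the number of pairs of edges leaving $F_0$ with a common right endpoint is
$$\binom s2|\Omega|\,\|\mathsf G^{\otimes\ell}f\|^2\le\binom s2|\Omega|\,\theta^\ell\frac{|F_0|}q\le\xi\tau_0|F_0|.$$
Hence $F_0$ has at least $(1-\xi)\tau_0|F_0|$ neighbors.

**Step 3: arbitrary sets.** Choose the least $t$ with $12\log^2(2qt^q\tau_0)\le\xi t$. Identify the labels of each $u$ with distinct integers in $[n^{2\ell}]$. A *cell* is a pair $(z,y)\in[t]^U\times\mathbb Z$, and each cell has its own copy of the right side of $H$. The intended value of $y$ is a linear combination of all the labels, a device that also appears in Lin (2021).

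The new left vertices are the tuples $x=(u,\alpha,z',c)$, where $\alpha$ is a label of $u$, $z'\in[t]^{U\setminus\{u\}}$, and $c$ is an integer with $0\le c\le q\lambda_tn^{2\ell}$. For $j\in[t]$, the $j$-th cell of $x$ is $(z,\,c+\lambda_j\alpha)$, where $z$ extends $z'$ by $z_u=j$. In each of its $t$ cells, $x$ receives the edges that $(u,\alpha)$ has in $H$.

We keep only the right vertices that receive an edge, so the construction takes FPT time. The left degree is $\tau=t\tau_0$, and we set $\kappa=qt^{q-1}$.

For a yes-instance, take for every $u$ and $z'$ the vertex with $\alpha=\alpha_u$ and $c=\sum_{u'\ne u}\lambda_{z'_{u'}}\alpha_{u'}$. These $\kappa$ vertices use only the $t^q$ cells $(z,\sum_u\lambda_{z_u}\alpha_u)$. By Step 2, they have at most $t^q\xi\tau_0q=\xi\tau\kappa$ neighbors.

For a no-instance, let $|F|\le2\kappa\tau=2qt^q\tau_0$, and consider the $t|F|$ pairs $(x,j)\in F\times[t]$. Divide $F$ into classes according to $(u,z')$. Each class is a set of points $(\alpha,c)$. For every class, every $j$ and every value taken by $c+\lambda_j\alpha$, keep one pair and discard the others. By Lemma 4.4, the number of discarded pairs is at most
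$$12|F|\log^2(2qt^q\tau_0)\le\xi t|F|.$$

A cell and a tuple $u$ together determine $z'$, $j$ and $c+\lambda_j\alpha$. The kept pairs in any one cell therefore have distinct $u$, and Step 2 applies to them. Different cells have disjoint right sides, so
$$|\Gamma(F)|\ge(1-\xi)\tau_0\cdot(1-\xi)t|F|\ge(1-2\xi)\tau|F|.$$

**Step 4: parallel edges.** If some left vertex has fewer than $(1-2\xi)\tau$ distinct neighbors, the input is not a no-instance. We then output a fixed yes-instance, namely a complete bipartite graph with $\kappa=\lceil1/\eta\rceil$ left vertices.

Otherwise, redirect every repeated edge to a new right vertex of its own. No neighborhood shrinks. In the yes case, the chosen set now has at most $3\xi\tau\kappa=\eta\tau\kappa$ neighbors. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Claim 5.1

**Centers.** A *center* of a set $R$ of rows is a vector that lists a majority value of $R$ for each column. Following Marx (2008), we compute in time $|D|^{O(d^2)}(mn)^{O(1)}$ a set $\mathcal Z$ that contains a center of every $R$ with $\mathrm{row}(M[R,\cdot])\le d$.

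Try every row as a member $i_0$ of $R$. Let $\Delta_i$ be the set of columns in which row $i$ differs from row $i_0$, and keep only the sets $\Delta_i$ of size at most $d$. These include all those with $i\in R$. Call a set $J$ of at most $d$ columns *coverable* if the kept sets can be given nonnegative coefficients, of total at most 2, that cover every element of $J$ to extent at least 1.

Let $J$ be the set of columns in which a center of $R$ differs from row $i_0$. Then $|J|\le d$. In each column of $J$, the value of $i_0$ has at most half of the weight $w(R)$. So the coefficients $2w(i)/w(R)$, for $i\in R$, show that $J$ is coverable. It therefore suffices to list all coverable sets and try all values on them.

Coverability is tested by a linear program and is inherited by subsets. We can thus list the coverable sets by adding one element at a time, and it remains to bound their number.

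A coverable set of size $h$ has a cover that uses at most $h$ sets, given by a basic optimal solution. Order its elements as a tuple, and record which positions each of these sets contains. There are at most $2^{d^2}$ possible records.

Shearer's inequality, in its weighted form (see Friedgut and Kahn, 1998), states the following. If sets of positions $I_b$ with coefficients $\nu_b\ge0$ cover every position to extent at least 1, then every finite family $\mathcal F$ of tuples satisfies $|\mathcal F|\le\prod_b|\mathcal F_{I_b}|^{\nu_b}$, where $\mathcal F_I$ is the projection to $I$.

For the tuples with a given record, each projected tuple lies inside some kept $\Delta_i$. So each projection has at most $md^d$ elements, and there are at most $(md^d)^2$ such tuples. This gives the required bound.

**Colorings.** We use color coding (Alon et al., 1995). Naor et al. (1995) construct, in time $2^{O(h)}m^{O(1)}$, a family of maps $[m]\to[h]$ such that every set of at most $h$ elements is mapped injectively by some member. Take $h=3d$ and compose with all maps $[3d]\to\{0,\dots,2d\}$. This yields $2^{O(d\log d)}m^{O(1)}$ colorings that realize any prescribed colors on any set of at most $3d$ rows.

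**Selection.** For each coloring, restrict the list of slot $s$ to rows of color $s$. The lists are now disjoint, so the parts of the shape can be treated independently. For each part, try every $z\in\mathcal Z$ and fill each slot with an allowed row whose disagreement with $z$ has least weight. Keep the best outcome.

Some coloring preserves an optimal injection, and $\mathcal Z$ contains centers of its groups. The procedure therefore attains the minimum. ∎

### B.2. Proof of Claim 5.2

If $I_1$ or $J_1$ is empty, then $B=B^*$ and the claim is trivial. Otherwise, let $I_0$ and $J_0$ be the complementary index sets. Every row of $I_1$ meets every column of $J_1$, so $B$ takes a single value, say $0$, outside $I_0\times J_0$.

Put $\Delta=\mathrm{row}(B^*[\cdot,J_1])+\mathrm{col}(B^*[I_1,\cdot])$. Then $\Delta=\mathrm{row}(B^*)+\mathrm{col}(B^*)-\mathrm{row}(B)-\mathrm{col}(B)$, so the claim is equivalent to
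$$\phi(B)+\Delta\le2\phi(B^*).$$

Let $\sigma$ be a majority value of $B^*$. For $b=0,1$, let $e_b$ be the weight of the entries of $B^*[I_b,J_b]$ that differ from $\sigma$. If $\sigma=0$, then $\phi(B^*)=e_0+e_1$, while $\phi(B)\le e_0$ and $\Delta\le2e_1$, as required.

Suppose that $\sigma\ne0$. Let $i_b$ and $j_b$ be the weights of $I_b$ and $J_b$, and put $h=i_0j_1+i_1j_0$. Then $\phi(B^*)=e_0+e_1+h$. There are two cases.

- If $i_0j_0\le h$, comparing $B$ with $0$ gives $\phi(B)\le h$. Comparing with $\sigma$ gives $\Delta\le h+2e_1$. The sum is at most $2\phi(B^*)$.
- If $i_0j_0>h$, then $h>0$ and $h^2\ge4i_0j_0i_1j_1$, so $i_1j_1\le h/4$. Comparing $B$ with $\sigma$ gives $\phi(B)\le e_0+h+i_1j_1$. Comparing with $0$ gives $\Delta\le2i_1j_1$. The sum is at most $e_0+7h/4\le2\phi(B^*)$. ∎

## Appendix C. Proof of Theorem 6.1

We may assume $\rho<2$. Put $\gamma=(\rho-1)/22$ and $\delta=\gamma^3$. Preprocess $M$ as in Section 5.1. Compute the centers and colorings of Appendix B.1, for both rows and columns. We write $w(\cdot)$ for weight.

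**Guesses.** A guess consists of:

- a row shape on $[p]$ and a column shape on $[q]$, with slot weights, that give at most $K$ and $L$ groups;
- a matrix $M^*\in D^{p\times q}$, which the shapes divide into blocks $B^*$;
- two sets of cells $E_1^*,E_2^*\subseteq[p]\times[q]$, with union $E^*$;
- integers $e_s,e'_h\in\{0,\dots,d\}$ for the row slots $s$ and the column slots $h$;
- a row coloring $\chi$ and a column coloring $\chi'$.

Put $A_1=\sum_se_s-w(E_1^*)$ and $A_2=\sum_he'_h-w(E_2^*)$. We keep a guess only if each of $E_1^*$ and $E_2^*$ has weight at most $\phi(B^*)$ within every block $B^*$, and
$$A_1\ge0,\qquad A_2\ge0,\qquad A_1+A_2+\sum_{B^*}\phi(B^*)\le d.\tag{7}$$

**The constraint system.** Each row slot $s$ is a variable. Its values are the pairs $(i,z)$ of a row and a listed center such that:

- row $i$ has color $s$ and the weight of the slot;
- the entries in which row $i$ differs from $z$ have total weight $e_s$;
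- every column $j$ in which they differ has $\chi'(j)=0$ or $(s,\chi'(j))\in E_1^*$.

Each part of the row shape is also a variable. Its values are the centers that occur in the domains of all its slots. Column slots, with values $(j,y)$, and column parts are defined symmetrically, using $E_2^*$. We discard the guess if some domain is empty.

Every cell $(s,h)$ has a *test* on the values $(i,z)$ and $(j,y)$ of its two slots. The test requires $M[i,j]=M^*[s,h]$. If $(s,h)\in E_1^*$, it also requires $M[i,j]\ne z_j$. If $(s,h)\in E_2^*$, it also requires $M[i,j]\ne y_i$. For a cell of the block $B^*$, the test has weight
$$w(s,h)\cdot\big(g+\mathbf 1[(s,h)\in E^*]\big),\qquad\text{where } g=\phi(B^*)/w(B^*).$$
By (7), the tests have total weight at most $3d$.

Finally, each slot must use the center chosen by its part. This constraint has the total weight of the tests that involve the slot. All constraints together weigh at most $9d$.

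Clearing denominators and repeating constraints gives an instance of Gap-CSP$_\delta$ whose parameter is bounded by a function of $d$. Since PIH is false, there is an FPT algorithm for it. We accept if this algorithm accepts for some guess, counting an instance of total weight zero as accepted. The total running time is FPT.

**Completeness.** Suppose that $OPT\le d$. Take the shapes, weights and active submatrix $M^*$ of an optimal solution, and listed centers of its groups. Let $E_1^*$ and $E_2^*$ be the cells that differ from the centers of their row group and their column group, respectively. Let $e_s$ and $e'_h$ be the true disagreement weights.

Within a block, $E_1^*$ and $E_2^*$ have weights $\mathrm{row}(B^*)$ and $\mathrm{col}(B^*)$. The sum in (7) equals the cost of the solution. So the guess is kept.

Choose colorings that give each active row or column its slot number, and give color $0$ to the split rows and columns that are not active. This prescribes at most $3d$ colors on each side. The optimal solution then satisfies all constraints.

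**Soundness.** Suppose that we accept. Then for some guess, an assignment violates weight at most $9\delta d$. Reassign every slot that disagrees with its part to a value with the correct center. By the choice of weights, the violated tests now have total weight $V\le9\delta d$.

The slots have distinct colors, so the assignment defines a feasible bi-clustering $(P,Q)$. Let $B$ denote its block corresponding to $B^*$. Let $E_1$ and $E_2$ be the cells that differ from the chosen row centers and column centers, respectively. The color conditions give $E_b\subseteq E_b^*$, and the tests give $w(E_b^*\setminus E_b)\le V$.

The blocks with active rows and a single column cost at most $\sum_se_s-w(E_1)\le A_1+V$ in total. Symmetrically, those with active columns and a single row cost at most $A_2+V$. By (7),
$$\mathrm{err}(P,Q)\le d+2V+\sum_B\big(\phi(B)-\phi(B^*)\big).\tag{8}$$

Since $E_b\subseteq E_b^*$, both $\mathrm{row}(B)$ and $\mathrm{col}(B)$ are at most $\phi(B^*)$. So $\phi(B)\le3\phi(B^*)$ by (1), and blocks with $\phi(B^*)=0$ contribute nothing to (8).

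Consider any other block, and let $V_B$ be the weight of its violated tests. If $V_B>\gamma^2\phi(B^*)$, the block contributes at most $2\phi(B^*)\le2V_B/\gamma^2$.

Suppose instead that $V_B\le\gamma^2\phi(B^*)$. Then the cells with violated tests make up at most a $\gamma^2$ fraction of the weight of the block. If $g\ge\gamma$, the block contributes at most $\gamma^2w(B^*)\le\gamma\phi(B^*)$.

If $g<\gamma$, let $\sigma$ be a majority value of $B^*$. Let $z$ and $y$ be the chosen centers of the row group and the column group of $B$. Let $a$ be the weighted fraction of rows $i$ of $B$ with $y_i\ne\sigma$, and $b$ the weighted fraction of columns $j$ with $z_j\ne\sigma$.

Outside $E^*$ we have $M[i,j]=y_i=z_j$, and $E^*$ occupies at most a $2g$ fraction of the block. Hence $a(1-b)+(1-a)b\le2g$. By the inequality of arithmetic and geometric means,
$$ab(1-a)(1-b)\le g^2.$$
The cells outside $E^*$ that pass their test and have value $\sigma$ in $B^*$ make up a fraction of at least $1-3g-\gamma^2\ge1/2$. They all have $y_i=z_j=\sigma$. So $(1-a)(1-b)\ge1/2$, and therefore $ab\le2g^2$.

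Every cell in which $B$ differs from $\sigma$ is of one of three kinds: it differs from $\sigma$ in $B^*$ too, or it is a cell of $E^*$ with a violated test, or it has $y_i\ne\sigma$ and $z_j\ne\sigma$. Thus
$$\phi(B)\le\phi(B^*)+V_B+2g^2w(B^*)\le(1+3\gamma)\phi(B^*).$$

Substituting these bounds into (8) gives
$$\mathrm{err}(P,Q)\le d+3\gamma d+2V+2V/\gamma^2\le(1+22\gamma)d=\rho d.$$
As $\rho d\le2d$, this is also the cost in the original matrix. We therefore never accept when $OPT>\rho d$. ∎
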